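\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\title{The Dimension of Non-identifiability governs Weak Learning in Parametric Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chatterjee and Sudijono showed that neural networks beat the constant predictor whenever this is possible, and that identifiable smooth models do not. We determine how much non-identifiability the property requires. Consider an analytic regression model with $p$ covariates and bounded parameters, in which a constant function is represented by a $k$-dimensional set of parameters, with $k\le p$. Firstly, on some polynomial signal of degree $n$ the model explains variance at most $\exp(-\Omega(n^{p/k}))$. The exponent is sharp for every $k$, and a single neuron attains it at $k=p$. Secondly, if the formula for the model contains $s$ exponentials and logarithms and $k+s<p$, then on some polynomial signal it explains nothing. Thirdly, if a possibly non-smooth network has $d$ parameters, $r$ outputs and $s$ such operations, with $d+r+s<p$, then some noiseless binary label is independent of its output for every choice of weights. Both thresholds are exact. As an application, a softmax attention layer read at one position weakly learns at all sequence lengths if and only if it has at least as many heads as a token has coordinates.
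\end{abstract}

\section{Introduction}

Let $X\in\R^p$ be a vector of covariates and let $Y$ be a square-integrable response. Call $Y$ \emph{nontrivial} if $\E[Y|X]$ is not constant. The variance explained by a model $\{f_\theta\}$ is
\[
\Delta(Y):=\Var(Y)-\inf_\theta \E\big[(Y-f_\theta(X))^2\big],
\]
and the model \emph{always weakly learns} if $\Delta(Y)>0$ for every nontrivial $Y$. Chatterjee and Sudijono \cite{CS} proved that fully connected neural networks have this property. They also proved that a smooth model lacks it if a constant function is represented by a single, strongly identifiable parameter with invertible Fisher information. They proposed non-identifiability as the feature that sets neural networks apart.

Many models lie between these two cases. Any model can be made non-identifiable by adding a parameter that does nothing, so the useful question is how much non-identifiability is needed. We measure it by the dimension $k$ of the set of parameters that represent the constant.

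Firstly, we find the best performance that a given $k$ allows. The total number of parameters plays no role in the exponent. A model that detects polynomial signals at the rate of a single neuron must have $k\ge p$, and increasing $k$ beyond $p$ does not improve the rate.

Secondly, we find when a model learns nothing at all. Among models written with arithmetic, square roots and at most $s$ exponentials and logarithms, the least $k$ compatible with always weakly learning is exactly $\max(1,p-s)$.

Thirdly, we prove a counterpart that needs no smoothness. It applies to convolutional networks and attention layers, which can have fewer parameters than inputs. These architectures can be highly non-identifiable and still fail to weakly learn.

For an illustration, let $\sigma(u)=1/(1+e^{-u})$ and consider the neuron
\begin{equation}\label{eq:neuron}
f_\theta(x)=\gamma+\delta\,\sigma(\alpha+\beta\cdot x),\qquad \gamma\in\R,\quad (\alpha,\beta)\in[-2,2]^{p+1},\quad \delta\in I.
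\end{equation}
For $I=[1,2]$ we have $k=2$, and for $I=[-1,1]$ we have $k=p+1$. Both identifiability conditions of \cite{CS} fail in both cases, but the two models behave differently.

\begin{proposition}[Two non-identifiable neurons]\label{prop:intro}
Let $X$ be uniform on $[-1,1]^p$ with $p\ge4$. If $I=[-1,1]$, the model \eqref{eq:neuron} always weakly learns. If $I=[1,2]$, there is a nonconstant polynomial $g$ with $\Delta(g(X))=0$.
\end{proposition}

\section{Results}

\subsection{Setup}

Until Section \ref{sec:nonsmooth}, $X$ is uniform on $B=[-1,1]^p$. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2$ under the law of $X$. An \emph{analytic model} is a function $f_\theta(x)$ that is real analytic on a neighborhood of $B\times\Theta$, where $\Theta\subseteq\R^d$ is a product of closed intervals, bounded or not. Fix a constant $c$ that the model can represent, and let
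\[
Z:=\{\theta\in\Theta: f_\theta=c \text{ on } B\},\qquad k:=\dim Z .
\]
The set $Z$ is semianalytic, and its dimension is the largest dimension of a smooth manifold contained in it.

Call the model \emph{proper} if $\{\theta:\|f_\theta-c\|\le\eta\}$ is bounded for some $\eta>0$. This is automatic when $\Theta$ is bounded. Strong identifiability in the sense of \cite{CS} says that the model is proper and that $Z$ is one point. We keep only the first half of this condition, and assume nothing about the Fisher information.

The worst-case performance on signals of degree $n\ge1$ and size $\e>0$ is
\[
\Delta_n(\e):=\inf\big\{\Delta(c+g(X)) : g \text{ a polynomial},\ \deg g\le n,\ \E g(X)=0,\ \|g\|=\e\big\}.
\]
The uniform design is a convenience. For a density on $B$ that is bounded above and away from zero, the negative results hold with $g$ divided by the density.

\subsection{The Dimension of Non-identifiability Sets the Rate}

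\begin{theorem}\label{thm:rate}
For every proper analytic model there are $\e_0,a,C>0$ such that the following hold for all $\e\le\e_0$.
\begin{enumerate}
\item If $k=0$, then $\Delta_n(\e)=0$ for all large $n$.
\item If $k\ge1$, then $\Delta_n(\e)\le C\exp(-a\,n^{\max(1,\,p/k)})$ for all $n$.
\end{enumerate}
Conversely, for each $1\le k\le p$ there are a proper analytic model with $\dim Z=k$ and a constant $A$ such that
\[
\Delta_n(\e)\ge \e^2\exp(-A\,n^{p/k})\qquad\text{for all } n \text{ and } \e.
\]
For $k=p$ one can take the neuron $\gamma+\delta\,\sigma(\pi/\sqrt3+\beta\cdot x)$ with $\gamma,\delta\in\R$ and $\beta\in[1,2]^p$.
\end{theorem}

A single neuron is therefore extremal in two ways. No proper analytic model has a better exponent, and none has the same exponent with less non-identifiability.

All proofs are in Section \ref{sec:proofs}. The starting point is that a model can detect a weak signal only through finitely many of its derivatives along $Z$.

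\begin{lemma}\label{lem:jets}
For every proper analytic model there are $\e_0,C>0$ and an integer $M$ such that every mean-zero $g$ with $\|g\|\le\e_0$ satisfies
\[
0\le\Delta(c+g(X))\le C\,J(g),\qquad J(g):=\max_{|\kappa|<M}\ \sup_{\zeta\in Z}\ |\ip{g}{\partial_\theta^\kappa f_\zeta}| .
\]
\end{lemma}

The quantity $J(g)$ involves analytic functions of $k$ variables, whereas $g$ is a function of $p$ variables. We compare the two by counting Taylor coefficients, as in the work of Kolmogorov and Tikhomirov \cite{KT} on classes of analytic functions. On the positive side, it has been known since Bierens \cite{Bie} and Stinchcombe and White \cite{SW} that an analytic non-polynomial neuron with weights in a small box correlates with every nontrivial response. Theorem \ref{thm:rate} adds a rate, and shows what any competing model must pay to match it.

\subsection{When a Model Learns Nothing}

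The models that attain the rate for $k<p$ must be complicated, in a sense that can be counted. A \emph{formula} is a finite list of values that begins with the inputs. Each later value is a real constant, the sum or product of two earlier values, or the reciprocal, square root, exponential or logarithm of an earlier value. The \emph{cost} of the formula is its number of exponentials and logarithms. For instance, the neuron \eqref{eq:neuron} has cost one.

A model is given by a formula if $f_\theta(x)$ is one of its values on input $(x,\theta)$. We require that, on $B\times\Theta$, reciprocals are taken only of nonzero values, and roots and logarithms only of positive values.

\begin{theorem}\label{thm:exact}
Consider a proper analytic model given by a formula of cost $s$. If
\[
k+s<p,
\]
then $\Delta_n(\e)=0$ for all large $n$ and small $\e$. That is, the constant is a best fit to some nonconstant polynomial.

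Conversely, whenever $k\ge1$ and $k+s=p$, some proper analytic model of cost $s$ with $\dim Z=k$ always weakly learns.
\end{theorem}

Neither the number of parameters nor the length of the formula is restricted. The obstruction is a linear differential equation. By an \emph{operator} we mean a linear differential operator in $x$ whose coefficients are polynomials in $x$. In particular, it does not involve $\theta$.

\begin{lemma}\label{lem:pde}
If $k+s<p$ in Theorem \ref{thm:exact}, then for every $M$ there is a nonzero operator $P$ such that $P1=0$ and $P\,\partial_\theta^\kappa f_\zeta=0$ on $B$ for all $\zeta\in Z$ and $|\kappa|<M$.
\end{lemma}

Integration by parts turns $P$ into a polynomial $g$ with $J(g)=0$. We find $P$ by a counting argument from the theory of holonomic functions, due to Bernstein \cite{Ber} and used for elimination by Lipshitz \cite{Lip} and Zeilberger \cite{Zei}. Our models need not be holonomic, and $Z$ need not be algebraic. The additional step is to show that each exponential or logarithm adds at most one to the dimension in the count, even along $Z$.

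\subsection{Networks without Smoothness}\label{sec:nonsmooth}

A \emph{program} is a finite tree that performs the operations of a formula and may also branch on whether a value is negative, zero or positive. It takes reciprocals only of values that it has tested to be nonzero, and roots and logarithms only of values that it has tested to be positive. Its cost is the largest cost of a path. Similar models of computation are used to bound VC dimension \cite[Chapter 8]{AB}.

A \emph{representation} is a family of maps $H_\theta:\R^p\to\R^r$ indexed by $\theta\in\R^d$, such as the last hidden layer of a network. It has cost at most $s$ if a program of cost at most $s$ decides, from $(x,\theta,b)$, whether $H_\theta(x)\le b$ coordinatewise. This is the case if such a program computes $H_\theta(x)$. By the Tarski--Seidenberg theorem, every semialgebraic representation has cost zero.

Call $X$ \emph{regular} if it has a density that is continuous on an open set of probability one. Gaussian vectors and uniform vectors on a cube are regular. We distinguish two opposite behaviors.
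\begin{itemize}
\item A representation is \emph{blind} if for every regular $X$ there is a label $Y=g(X)\in\{-1,1\}$ with $\E Y=0$ that is independent of $H_\theta(X)$ for every $\theta$.
\item Adapting a term of \cite{SW}, it is \emph{revealing} if, whenever $\E e^{a|X|}<\infty$ for some $a>0$ and $Y$ is nontrivial, there is a $\theta$ for which $\E[Y|H_\theta(X)]$ is not constant.
\end{itemize}
Two ReLU units on top of a revealing representation weakly learn every such pair $(X,Y)$, by \cite{CS}. For the label of a blind representation, no function of $H_\theta(X)$ beats the constant predictor in square loss. Neither does any sum of such functions with different values of $\theta$.

\begin{theorem}\label{thm:blind}
A representation with $d$ parameters, $r$ outputs and cost at most $s$ is blind if
\[
d+r+s<p .
\]
Conversely, whenever $d,r\ge1$ and $d+r+s=p$, some such representation is revealing.
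\end{theorem}

The proof has two steps. The first produces a differential equation that holds across all kinks and jumps. The second turns it into a noiseless label. We write $P^*$ for the formal adjoint of $P$.

\begin{lemma}\label{lem:sets}
If $d+r+s<p$, there is a nonzero operator $P$ such that $\int_{\{H_\theta\le b\}}P^*\phi\,dx=0$ for all $\theta$, $b$ and $\phi\in C_c^\infty(\R^p)$.
\end{lemma}

\begin{lemma}\label{lem:signs}
Let $P$ be a nonzero operator and let $X$ be regular with density $\rho$. Then some function with values in $\{-1,1\}$ is an $L^2(\rho)$ limit of functions $P^*\phi/\rho$ with $\phi\in C_c^\infty(\R^p)$.
\end{lemma}

For $s=0$, Lemma \ref{lem:sets} can be deduced from the known holonomicity of indicators of semialgebraic sets; see Oaku \cite{Oak}. Our proof borrows the method of complex powers from that theory. Lemma \ref{lem:signs} is proved by convex integration, in the style of De Lellis and Sz\'ekelyhidi \cite{DS}.

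The closest earlier result is the sharp Cram\'er--Wold theorem of Cuesta-Albertos, Fraiman and Ransford \cite{CFR}. It says that linear projections determine light-tailed laws exactly when their directions lie on no projective algebraic hypersurface. Theorem \ref{thm:blind} shows that the resulting count of parameters survives arbitrary algebraic nonlinearity and branching. For the converse we use their argument in the following form. A set is \emph{Zariski dense} if no nonzero polynomial vanishes on it.

\begin{lemma}\label{lem:zariski}
Let $W$ be the set of $w\in\R^p$ such that $w\cdot x$ is a pointwise limit of functions $\psi_j(H_{\theta_j}(x))$ with $\psi_j$ Borel. If $W$ is Zariski dense, the representation is revealing.
\end{lemma}

\subsection{Examples}

Linear maps, products, ReLU, max pooling, layer normalization and hardmax attention all have cost zero. The next statement is thus a special case of Theorem \ref{thm:blind}.

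\begin{corollary}[ReLU networks]
A network built from these operations, with $d$ trainable parameters and $r$ outputs, is blind on inputs of dimension $p>d+r$. This holds for any depth, any pattern of weight sharing and any number of frozen weights.
\end{corollary}

Softmax attention shows the role of $s$. The input consists of tokens $x_1,\dots,x_T\in\R^q$, so that $p=qT$. Fix positional encodings $\xi_1,\xi_2,\ldots\in\R^q$ whose coordinates are algebraically independent over $\mathbb Q$. Independent Gaussian encodings have this property almost surely. Put $z_t=(x_t,\xi_t,1)$. A layer with $h$ heads has parameters $A_j,V_j\in\R^{(2q+1)\times(2q+1)}$ and outputs
\[
o_t=\sum_{j=1}^h\frac{\sum_{u=1}^T\exp(z_t^\top A_jz_u)\,V_jz_u}{\sum_{u=1}^T\exp(z_t^\top A_jz_u)},\qquad 1\le t\le T.
\]

\begin{corollary}[Softmax attention]\label{cor:attention}
\leavevmode
\begin{enumerate}
\item If $h<q$ and $(q-h)T>2h(2q+1)^2+2q+1$, then $o_T$ is blind.
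\item If $h\ge q$, then $o_T$ is revealing for every $T$.
\item If $h\ge1$ and $T>q$, then the average $T^{-1}\sum_t o_t$ is revealing.
\end{enumerate}
\end{corollary}

The first and third representations have the same parameters and the same number of outputs. One uses $hT$ exponentials and the other $hT^2$. The first remains blind for large $T$ if the tokens pass beforehand through a trainable ReLU network of any fixed size.

\section{Discussion}

Our results support the thesis of \cite{CS} in a quantitative form. In the neuron \eqref{eq:neuron}, the constant is represented in two ways: by $\beta=0$ and by $\delta=0$. Either one destroys identifiability. Only the second supplies a free parameter for each covariate, and it is the one responsible for weak learning. A large $k$ is necessary but not sufficient, since idle parameters increase it.

The converse in \cite{CS} assumes only two derivatives in $\theta$ and allows unbounded covariates, so it is not contained in ours. Once the Fisher condition is dropped, however, analyticity cannot be weakened to infinite differentiability. Take the functions $g_t$ of \eqref{eq:sharp} below with $k=1$, and a smooth loop $G$ of nonconstant functions that passes through every $\pm g_t$. The model $\gamma+e^{-1/|\vartheta|^2}G(\vartheta/|\vartheta|)$, with $\vartheta\in[-1,1]^2$, always weakly learns although $Z$ is a point.

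Much is known about where networks fail to be identifiable. Fukumizu \cite{Fuk} found the parameters with singular Fisher information for one hidden layer, and Grohs and Tr\"odler \cite{GT} did so for tanh networks of any depth. Singular learning theory \cite{Wat} relates the geometry of sets such as $Z$ to Bayesian generalization error. In our results the same set controls which signals outside the model can be detected.

Theorem \ref{thm:blind} is related to the theorem of Vitushkin and Henkin \cite{VH} that linear superpositions with finitely many fixed smooth inner functions are nowhere dense. Here the inner functions form a continuum and may be discontinuous. For attention, Yu et al.\ \cite{Yu} show that too few heads make retrieval tasks expensive to approximate, and Rajaraman, Sundaram and Tesfaye \cite{RST} count the heads needed to compute parity. Corollary \ref{cor:attention} concerns the weaker goal of carrying any information about the label.

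All our statements are about the population, and none concerns training. We give no rates in the positive parts of Theorems \ref{thm:exact} and \ref{thm:blind}, and the label in Theorem \ref{thm:blind} may oscillate rapidly. It would be interesting to know the least degree of a polynomial missed by a given architecture.

\section{Proofs}\label{sec:proofs}

The letters $a$ and $C$ denote positive constants that may change from line to line. We use the following standard facts.
\begin{enumerate}
\item[(F1)] If $u$ is analytic near a compact box $K$ and has a nonempty zero set $Z$ in $K$, then $\dist(\theta,Z)^M\le C|u(\theta)|$ on $K$ for some integer $M$. This is the \L ojasiewicz inequality \cite[Theorem 6.4]{BM}.
\item[(F2)] A compact semianalytic set of dimension $k$ is the image, under an analytic map, of a compact analytic manifold of dimension $k$ \cite[Theorem 0.1]{BM}.
\item[(F3)] A semialgebraic set is a finite disjoint union of semialgebraic analytic manifolds. Its dimension $m$ equals that of its Zariski closure, and is not increased by semialgebraic maps \cite[Sections 2.8--2.9]{BCR}. By Hilbert's theorem, the polynomials of degree at most $N$ restrict on it to a space of dimension $O(N^m)$.
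\item[(F4)] If $\tau_1,\dots,\tau_s$ are linearly independent over $\mathbb Q$, the functions $t,e^{\tau_1t},\dots,e^{\tau_st}$ are algebraically independent over $\R$, since distinct monomials in them have distinct rates of growth.
\end{enumerate}

\subsection{Proof of the rate}

\begin{proof}[Proof of Lemma \ref{lem:jets}]
Since $g$ has mean zero, we may subtract $c$ from the model and assume $c=0$. Then
\[
\Delta(g(X))=\sup_\theta\big(2\ip{g}{f_\theta}-\|f_\theta\|^2\big),
\]
which is nonnegative because $Z$ is nonempty. The bracket is negative when $\|f_\theta\|>2\|g\|$. By properness, if $2\e_0\le\eta$ we may restrict $\theta$ to a fixed compact box $K\subseteq\Theta$ containing $Z$.

The function $\|f_\theta\|^2$ is analytic near $K$. By (F1), $\dist(\theta,Z)^M\le C\|f_\theta\|^2$ on $K$. Expand $f_\theta$ to order $M-1$ around a point of $Z$ nearest to $\theta$. The derivatives of order $M$ are bounded on $B\times K$, so
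\[
|\ip{g}{f_\theta}|\le CJ(g)+C\|g\|\dist(\theta,Z)^M\le CJ(g)+C_1\e_0\|f_\theta\|^2 .
\]
The claim follows once $2C_1\e_0\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
For the upper bounds we find mean-zero polynomials $g$ of norm $\e$ with $J(g)$ small, and apply Lemma \ref{lem:jets}. The set $Z$ is compact by properness. If $k=0$ it is finite. Then $\E g(X)=0$ and $J(g)=0$ are finitely many linear conditions, which a nonzero polynomial of large enough degree can satisfy.

Suppose $1\le k\le p$. By (F2), write $Z=\varphi(\mathcal N)$ with $\mathcal N$ compact. Each point of $\mathcal N$ is the center of a chart in which the maps
\[
t\mapsto\partial_\theta^\kappa f_{\varphi(t)}(x),\qquad |\kappa|<M,
\]
extend holomorphically to the unit polydisc, with a bound that is uniform in $x\in B$. Finitely many of the cubes $\{\max_i|t_i|<1/2\}$ in these charts cover $\mathcal N$.

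Fix an integer $L\ge1$. Require $g$ to be orthogonal to $1$ and, in each of these charts, to the coefficient of $t^\nu$ in each of the maps above whenever $\max_i\nu_i<L$. These are at most $C_0L^k$ linear conditions. By Cauchy's estimates for the remaining coefficients, they imply $J(g)\le C2^{-L}\|g\|$. The polynomials of degree at most $n$ have dimension greater than $n^p/p!$. A nonzero solution therefore exists with $L=\lfloor (n^p/(p!\,C_0))^{1/k}\rfloor$. This gives the bound for large $n$, and small $n$ are absorbed into $C$.

Suppose $k>p$. Let $g$ be a multiple of the Legendre polynomial of degree $n$ in $x_1$. The functions $\partial_\theta^\kappa f_\zeta$, for $\zeta\in Z$ and $|\kappa|<M$, are uniformly bounded and holomorphic on one complex neighborhood of $B$. By the classical bound for polynomial approximation of analytic functions, they lie within $Ce^{-an}$ of functions that are polynomials of degree less than $n$ in $x_1$. Hence $J(g)\le Ce^{-an}$.

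We turn to the converse. All our examples have the form $\gamma+\delta g_t(x)$, where $\gamma,\delta\in\R$, the parameter $t$ ranges over a compact $k$-dimensional box, and no $g_t$ is constant. Since $\Var g_t(X)$ is bounded above and away from zero, such a model is proper. Moreover $Z=\{\gamma=c,\ \delta=0\}$ has dimension $k$, and
\begin{equation}\label{eq:gain}
\Delta(Y)=\sup_t\frac{\Cov(Y,g_t(X))^2}{\Var g_t(X)} .
\end{equation}
By homogeneity it suffices to treat a mean-zero polynomial $g$ with $\deg g\le n$ and $\|g\|=1$.

Let $\phi_1,\phi_2,\dots$ be the nonconstant orthonormal tensor Legendre polynomials on $B$, in order of total degree. Let $\psi_1=1,\psi_2,\dots$ be all of those on $[-1,1]^k$, ordered in the same way. Put
\[
g_t(x)=\sum_{j\ge1}e^{-j^{1/k}}\phi_j(x)\psi_j(t),\qquad t\in[-1,1]^k .
\]
As $k\le p$, both $\phi_j$ and $\psi_j$ have degree $O(j^{1/k})$. For every $\eta>0$, such polynomials of degree $l$ are $O(e^{\eta l})$ on some complex neighborhood of the cube. So the series is analytic near $B\times[-1,1]^k$. Its first term shows that $g_t$ is never constant. The average of $\ip{g}{g_t}^2$ over $t$ is
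\[
\sum_je^{-2j^{1/k}}\ip{g}{\phi_j}^2\ \ge\ \exp\Big(-2\tbinom{n+p}{p}^{1/k}\Big).
\]
Together with \eqref{eq:gain}, this proves the lower bound.

Finally, consider the neuron. Put $\alpha=\pi/\sqrt3$ and $R=|\alpha+i\pi|=2\pi/\sqrt3$. The partial fraction expansion of $\sigma$ gives, for $l\ge1$,
\[
\sigma^{(l)}(\alpha)=(-1)^l\,l!\sum_{j\text{ odd}}(\alpha-i\pi j)^{-l-1}.
\]
The terms $j=\pm1$ add up to $2R^{-l-1}\cos((l+1)\pi/3)$, which has absolute value at least $R^{-l-1}$. The remaining terms contribute at most $R^{-l-1}\cdot\frac83(\frac{\pi^2}8-1)<\frac23R^{-l-1}$. Therefore
\begin{equation}\label{eq:derivs}
|\sigma^{(l)}(\alpha)|\ge\tfrac13\,l!\,R^{-l-1}\qquad\text{for all }l\ge1 .
\end{equation}
Write $g=\sum_\nu g_\nu x^\nu$. Expanding in Legendre polynomials shows that $\sum_\nu|g_\nu|\le C^n$. Since $1=\sum_\nu g_\nu\ip{g}{x^\nu}$, some $\nu$ with $1\le|\nu|\le n$ has $|\ip{g}{x^\nu}|\ge C^{-n}$.

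The function $G(\beta)=\E[g(X)\sigma(\alpha+\beta\cdot X)]$ is holomorphic and bounded by one on the product of the strips $|\operatorname{Im}\beta_j|<1/p$. Its coefficient of $\beta^\nu$ is $\sigma^{(|\nu|)}(\alpha)\ip{g}{x^\nu}/\nu!$. By \eqref{eq:derivs} and Cauchy's estimate, $|G|$ is at least $C^{-n}$ somewhere on the polydisc $D=\{\max_j|\beta_j|\le1/(2p)\}$. The two-constants theorem, applied in one variable at a time, gives $\sup_D|G|\le(\sup_{[1,2]^p}|G|)^a$ with $a>0$ depending only on $p$. Thus $\sup_{[1,2]^p}|G|\ge C^{-n}$, and \eqref{eq:gain} completes the proof.
\end{proof}

\subsection{Proof of the exact threshold}

Append to a formula the reciprocals of its square roots and of the arguments of its logarithms. This does not change the cost. Let $v=(v_1,\dots,v_m)$ be the resulting list of values. By the chain rule and induction along the list, every first partial derivative of every $v_i$ with respect to an input is a polynomial in $v$. Consequently,
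\begin{equation}\label{eq:closure}
\text{every derivative of order at most $N$ of $v_i$ is a polynomial in $v$ of degree $O(N)$.}
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:pde}]
We first show that $v(B\times Z)$ lies in a semialgebraic set of dimension at most $p+k+s$.

Let $u_1,\dots,u_s$ be the arguments of the exponentials and logarithms. Replace the result of the $j$th of these operations by a free variable $e_j$. Let $O$ be the open semialgebraic set of $(x,\theta,e)$ at which the modified formula has nonzero divisors, positive radicands, $e_j>0$ for each exponential, and $u_j>0$ for each logarithm. On $O$, all the values $v_i$ are analytic and semialgebraic. Define $F:O\to\R^s$ by
\[
F_j=\log e_j-u_j\quad\text{for an exponential},\qquad F_j=e_j-\log u_j\quad\text{for a logarithm}.
\]
Then $F=0$ exactly when every $e_j$ takes its true value $e_j(x,\theta)$. The derivative of $F$ is semialgebraic, even though $F$ need not be.

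By \eqref{eq:closure}, $\partial_x^\nu(f_\theta(x)-c)=R_\nu(v)$ for polynomials $R_\nu$. The set
\[
V=\{(x,\theta,e)\in O: x\in B,\ \theta\in\Theta,\ R_\nu(v)=0\text{ for all }\nu\}
\]
is semialgebraic, because finitely many of the $R_\nu$ suffice by the Hilbert basis theorem. An analytic function vanishes on $B$ if and only if all its derivatives vanish at any one point of $B$. Hence
\[
V\cap\{F=0\}=\{(x,\theta,e(x,\theta)):x\in B,\ \theta\in Z\},
\]
and this set has dimension $p+k$.

Partition $V$ into finitely many semialgebraic analytic manifolds $S$ such that each $F|_S$ has constant rank. To do so, start from a partition given by (F3). On each piece the rank is a semialgebraic function, since the derivative of $F$ is semialgebraic. Keep the relative interiors of its level sets, and repeat on the remainder, which has smaller dimension.

If a piece $S$ meets $\{F=0\}$, the constant rank theorem shows that the intersection is a manifold of dimension at least $\dim S-s$. Thus $\dim S\le p+k+s$. The images of these pieces under $v$ cover $v(B\times Z)$, which proves the first claim.

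Now consider $P=\sum c_{\mu\nu}x^\mu\partial_x^\nu$, summed over $|\mu|+|\nu|\le N$. It has $\binom{N+2p}{2p}$ coefficients. By \eqref{eq:closure}, the functions $P1$ and $P\partial_\theta^\kappa f$ with $|\kappa|<M$ are polynomials in $v$ of degree $O(N)$. By the first claim and (F3), their vanishing on $B\times Z$ amounts to $O(N^{p+k+s})$ linear conditions on the coefficients. Since $p+k+s<2p$, there is a nonzero solution when $N$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Take $M$ from Lemma \ref{lem:jets} and $P$ from Lemma \ref{lem:pde}, of order at most $N$. Let $\chi(x)=\prod_i(1-x_i^2)^N$. The map $\psi\mapsto P^*(\chi\psi)$ is a nonzero differential operator, so $g=P^*(\chi x^\nu)$ is a nonzero polynomial for some $\nu$. The derivatives of $\chi$ of order less than $N$ vanish on the boundary of $B$. Hence $\ip{g}{u}=\ip{\chi x^\nu}{Pu}$ for every smooth $u$. It follows that $g$ has mean zero and $J(g)=0$. Scale $g$ to have norm $\e\le\e_0$ and apply Lemma \ref{lem:jets}.

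For the converse, choose $\tau_1,\dots,\tau_s>0$ linearly independent over $\mathbb Q$. For $t\in[1,2]^k$ put
\begin{equation}\label{eq:sharp}
g_t(x)=\Big(1-\frac{\omega(t)\cdot x}{2p}\Big)^{-1},\qquad \omega(t)=\Big(\frac1{t_1},\dots,\frac1{t_k},e^{-\tau_1t_1},\dots,e^{-\tau_st_1}\Big).
\end{equation}
The model $\gamma+\delta g_t$ is proper, has cost $s$ and has $\dim Z=k$. Let $Y$ be nontrivial. The function $G(\omega)=\Cov(Y,(1-\omega\cdot X/(2p))^{-1})$ is holomorphic for $\max_j|\omega_j|<2$. Its Taylor coefficients are nonzero multiples of $\Cov(Y,X^\nu)$. Polynomials are dense in $L^2(B)$, so $G$ is not identically zero.

Suppose $\Delta(Y)=0$. By \eqref{eq:gain} and analytic continuation, $G(\omega(t))=0$ for all $t\in[1,\infty)^k$. Expanding $G$ in its last $s$ variables gives
\[
\sum_{\mu\in\mathbb N^s}G_\mu(1/t_1,\dots,1/t_k)\,e^{-(\mu\cdot\tau)t_1}=0,
\]
where the $G_\mu$ are analytic and $\sum_\mu|G_\mu|$ is bounded on $[0,1]^k$. The exponents $\mu\cdot\tau$ are distinct and tend to infinity. Take the smallest exponent for which $G_\mu\not\equiv0$, and fix $t_2,\dots,t_k$ so that $G_\mu$ is not identically zero in its first variable. As $t_1\to\infty$, this term is asymptotic to a nonzero multiple of $t_1^{-l}e^{-(\mu\cdot\tau)t_1}$ for some $l$. The sum of the other terms is exponentially smaller, which is a contradiction.
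\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:intro}]
For $I=[1,2]$ the model is proper and $Z=\{\beta=0,\ \gamma=c-\delta\sigma(\alpha)\}$. So $k+s=3<p$ and Theorem \ref{thm:exact} applies. For $I=[-1,1]$, let $Y$ be nontrivial. By \eqref{eq:derivs} and the density of polynomials, $\Cov(Y,\sigma(\pi/\sqrt3+\beta\cdot X))$ has a nonzero Taylor coefficient at $\beta=0$. It is therefore nonzero for some small $\beta$. A small $\delta$ of the same sign, with the best $\gamma$, beats the constant.
\end{proof}

\subsection{Proofs for networks without smoothness}

\begin{proof}[Proof of Lemma \ref{lem:sets}]
Fix a path from the root of the program to a leaf. Let $\mathcal U$ be the set of inputs $(x,\theta,b)$ that pass all the strict sign tests on the path, ignoring the tests whose outcome on the path is zero. By induction along the path, $\mathcal U$ is open and all values on the path are analytic on it. Let $v$ list these values, including the inputs, together with the reciprocals of the square roots and of the strictly tested values. Put
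\[
Q=\Big(1+\sum_iv_i^2\Big)^{-1}\in(0,1].
\]
We have $\partial_{x_j}Q^\lambda=-\lambda Q^{\lambda+1}\partial_{x_j}\sum_iv_i^2$. By \eqref{eq:closure}, for $|\mu|+|\nu|\le N$,
\begin{equation}\label{eq:power}
x^\mu\partial_x^\nu Q^\lambda=R_{\mu\nu}(\lambda,v,Q)\,Q^\lambda\quad\text{on }\mathcal U,
\end{equation}
where $R_{\mu\nu}$ is a polynomial whose degree in $(v,Q)$ is $O(N)$.

The vector $(v,Q)$ is a semialgebraic function of the $p+d+r$ inputs and of the results of at most $s$ exponentials and logarithms. By (F3), the polynomials of degree $O(N)$ in $(v,Q)$ form a space of functions on $\mathcal U$ of dimension $O(N^{2p-1})$.

We look for $P_\lambda=\sum c_{\mu\nu}(\lambda)x^\mu\partial_x^\nu$ such that $P_\lambda Q^\lambda=0$ on $\mathcal U$, simultaneously for each of the finitely many paths. This is a system of $O(N^{2p-1})$ homogeneous linear equations over the field $\R(\lambda)$, in $\binom{N+2p}{2p}$ unknowns. For large $N$ it has a nonzero solution. Clearing denominators and dividing by a power of $\lambda$, we may assume that the $c_{\mu\nu}$ are polynomials and that $P:=P_0\ne0$.

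Fix $\theta$, $b$ and a path. Let $U$ be a connected component of the open set $\{x:(x,\theta,b)\in\mathcal U\}$. We claim that $Q\to0$ at the boundary of $U$. Otherwise $v$ stays bounded along a sequence in $U$ that tends to a boundary point. The strictly tested values then stay away from zero along the sequence. By induction along the path, the limit point passes every strict test. It thus lies in $U$, which is impossible because $U$ is open.

Since $|v_i|\le Q^{-1/2}$, equation \eqref{eq:power} shows that for large real $\lambda$ all derivatives of $Q^\lambda$ of order at most $N$ tend to zero at the boundary of $U$. By the mean value theorem, the extension of $Q^\lambda$ by zero outside $U$ is of class $C^N$ on $\R^p$. It is annihilated by $P_\lambda$, so
\[
\int_UQ^\lambda\,P_\lambda^*\phi\,dx=0\qquad\text{for all }\phi\in C_c^\infty(\R^p)\text{ and all large real }\lambda.
\]
The left side is holomorphic for $\operatorname{Re}\lambda>0$, and hence vanishes there. Letting $\lambda\downarrow0$ gives $\int_UP^*\phi\,dx=0$ by dominated convergence.

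It remains to restore the ignored tests. On each component $U$, either all the values that they require to be zero vanish identically, or their common zero set is Lebesgue null. So the set of $x$ that follow the path is, up to a null set, a countable union of components. Summing over these components and over the accepting paths proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:signs}]
Let $N$ be the order of $P$. Choose an open set $\Omega$ of probability one on which $\rho$ is positive and continuous and the principal part of $P$ does not vanish. Let $\mathcal K$ be the set of functions $g=P^*\phi/\rho$ with $\phi\in C_c^\infty(\Omega)$ and $|g|<1$. It contains zero. We claim that there is an $a>0$ such that for each $g\in\mathcal K$ some $u$ satisfies
\begin{equation}\label{eq:perturb}
g\pm u\in\mathcal K\qquad\text{and}\qquad\|u\|^2\ge a\,\big\|1-|g|\big\|^2 .
\end{equation}

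Fix a nonzero smooth $\psi$ with compact support in the unit ball. If $A$ is a nonzero homogeneous operator of order $N$ with constant coefficients, the Fourier transform shows that $A\psi\not\equiv0$. By compactness of the unit sphere in the space of such $A$, the mean of $(A\psi)^2$ over the unit ball is at least $a_0\sup|A\psi|^2$, with $a_0>0$ independent of $A$.

For $x_0\in\Omega$ and small $\eta>0$, let $u_\eta=\rho^{-1}P^*[\eta^N\psi((\cdot-x_0)/\eta)]$. As $\eta\to0$, the function $y\mapsto u_\eta(x_0+\eta y)$ converges uniformly to $A\psi$ for one such $A$. Rescale $u_\eta$ to have supremum norm $(1-|g(x_0)|)/2$. By continuity of $g$ and $\rho$, for all small $\eta$ we have $|g\pm u_\eta|<1$ and
\[
\int u_\eta^2\,\rho\,dx\ge\frac{a_0}8\int_{|x-x_0|\le\eta}(1-|g|)^2\rho\,dx .
\]
By the Vitali covering theorem, finitely many disjoint balls of this kind carry at least half of $\int(1-|g|)^2\rho\,dx$. The sum of the corresponding functions satisfies \eqref{eq:perturb} with $a=a_0/16$.

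Edelstein \cite{Ede} proved that, for a nonempty closed bounded subset of a Hilbert space, the points that have a farthest point in the subset are dense. So there are $g_0\in L^2(\rho)$ and $g_*\in\overline{\mathcal K}$ with $\|g-g_0\|\le\|g_*-g_0\|$ for all $g\in\mathcal K$. Take $g_j\to g_*$ with $g_j\in\mathcal K$, and $u_j$ as in \eqref{eq:perturb}. The parallelogram law gives
\[
\|g_j-g_0\|^2+\|u_j\|^2=\tfrac12\|g_j+u_j-g_0\|^2+\tfrac12\|g_j-u_j-g_0\|^2\le\|g_*-g_0\|^2 .
\]
Hence $u_j\to0$, and \eqref{eq:perturb} shows that $|g_*|=1$ almost surely.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:zariski}]
Center $Y$, and suppose that $\E[Y|H_\theta(X)]=0$ for all $\theta$. By dominated convergence, $\E[Ye^{it\,w\cdot X}]=0$ for all $w\in W$ and $t\in\R$. Differentiating at $t=0$ shows that the polynomials $w\mapsto\E[Y(w\cdot X)^n]$ vanish on $W$, and therefore everywhere. By the Cauchy--Schwarz inequality, $w\mapsto\E[Ye^{iw\cdot X}]$ is holomorphic in a tube around $\R^p$. Its Taylor series at zero vanishes, so it is identically zero. Uniqueness of the Fourier transform gives $\E[Y|X]=0$.
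\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:blind}]
Take $P$ from Lemma \ref{lem:sets}, let $g$ be the function from Lemma \ref{lem:signs}, and put $Y=g(X)$. Passing to the $L^2$ limit gives $\E[Y\mathbf 1\{H_\theta(X)\le b\}]=0$ for all $\theta$ and $b$. Letting $b\to\infty$ gives $\E Y=0$. Since $Y=\pm1$, it follows that
\[
\mathbb P(Y=y,\ H_\theta(X)\le b)=\tfrac12\,\mathbb P(H_\theta(X)\le b)\qquad\text{for }y=\pm1,
\]
which is independence.

For the converse, take $\tau_1,\dots,\tau_s$ as in (F4) and
\[
H_\theta(x)=\Big(x_1,\dots,x_{r-1},\ x_r+\sum_{j=1}^d\theta_jx_{r+j}+\sum_{j=1}^se^{\tau_j\theta_1}x_{r+d+j}\Big).
\]
By (F4), the coefficient vectors of the linear functions of $H_\theta(x)$ form a Zariski dense set as $\theta$ varies. Apply Lemma \ref{lem:zariski}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:attention}]
The representation $o_T$ has $d=2h(2q+1)^2$, $r=2q+1$ and cost at most $hT$. The first statement follows from Theorem \ref{thm:blind}.

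For the second, give head $j\le q$ the scores $z_t^\top A_jz_u=\beta_j\xi_{u1}$. Its denominator does not depend on $x$. Let the first coordinate of $V_jz_u$ be $x_{uj}$ times that denominator, and set the other heads to zero. The first coordinate of $o_T$ is then $\sum_{j,u}e^{\beta_j\xi_{u1}}x_{uj}$. By (F4), these coefficient vectors are Zariski dense as $\beta_1,\dots,\beta_q$ vary. Apply Lemma \ref{lem:zariski}. Since this output does not depend on $t$, it also proves the third statement when $q=1$.

For the third statement with $q\ge2$, use one head with scores $\beta\xi_{t1}\xi_{u2}+\eta\,x_t\cdot\xi_u$, and let the first coordinate of its value be $\xi_{u1}$. For $e\in(0,\infty)^T$, let $\Gamma(e)\in\R^q$ be the covariance of $\xi_U$ and $\xi_{U1}$ when $U=u$ has probability proportional to $e_u$. At $\eta=0$, the first coordinate of $\sum_to_t$ does not depend on $x$. Its derivative in $\eta$ there is
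\[
\sum_{t=1}^T\Gamma(e^{(t)})\cdot x_t,\qquad e^{(t)}_u=\exp(\beta\xi_{t1}\xi_{u2}).
\]
Taking difference quotients shows that $(\Gamma(e^{(1)}),\dots,\Gamma(e^{(T)}))\in W$ for every $\beta$.

The products $\xi_{t1}\xi_{u2}$ are linearly independent over $\mathbb Q$. By (F4), the $T^2$ functions $e^{(t)}_u$ of $\beta$ are algebraically independent. As $\Gamma$ is rational, a polynomial that vanishes on $W$ must vanish on the $T$-fold product of the image of $\Gamma$.

This image has nonempty interior. Indeed, at $e=(1,0,\dots,0)$ the derivatives $\partial\Gamma/\partial e_u=(\xi_{u1}-\xi_{11})(\xi_u-\xi_1)$, for $2\le u\le q+1$, are linearly independent. They remain so at nearby positive $e$. Hence $W$ is Zariski dense, and Lemma \ref{lem:zariski} applies.
\end{proof}

\end{document}
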